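# A weak penalty on small components delays the phase transition of the planar Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized Ising model adds the cost $\gamma/a(K)$ to the Ising energy for each finite component $K$ of constant colour, where $a(K)$ is the area. We consider the model on $\mathbf Z^2$ with first order boundary length and second order components. For all sufficiently small $\gamma>0$, the Gibbs measure is shown to be unique when $0\le\beta\le\beta_c+s\gamma-\gamma^{1+\epsilon}$ and nonunique when $\beta\ge\beta_c+s\gamma+\gamma^{1+\epsilon}$. Here $\beta_c$ is the critical value of the Ising model, $\epsilon>0$, and the slope $s$ is a convergent series with positive terms. Thus the penalty restores uniqueness at parameter values where the Ising model has a phase transition. No truncation of the penalty is needed, although the interaction is neither ferromagnetic nor summable.

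**Keywords:** critical value, Gibbs measure, Ising model, Markov connected component field, normalizing constant, phase transition.

## 1 Introduction

The penalized Ising model is a Markov connected component field proposed by Møller & Waagepetersen (1998) as a prior for binary images. Their fit to a rock sample gave $\hat\beta=0.966$ and $\hat\gamma=17$. Simulations showed no sign of phase transition, although $\hat\beta$ exceeds the Ising critical value $\beta_c=\log(1+\sqrt2)\approx0.881$. Waagepetersen (1997) proved that phase transition occurs for large $\beta$, and retained the conjecture that it does not occur for the fitted model. He also asked how large $\beta$ must be for a given $\gamma$, and whether the transition is sharp.

The conjecture can only be true if the penalty, which makes images smoother, is able to destroy long range order. We prove that it does so for every sufficiently small $\gamma$. We work with the version of the model that was fitted, in which boundaries are of first order and components of second order. The transition is located to within $\gamma^{1+\epsilon}$ of $\beta_c+s\gamma$, where $s>0$. This answers both questions to first order in $\gamma$. The fitted value $\hat\gamma=17$ is not covered.

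There are two obstacles. The usual correlation inequalities are not available for the penalized model. Moreover, a pixel at distance $\ell$ can change a single-site conditional probability by an amount of order $\gamma/\ell$, for instance by cutting a straight line of one colour. Dobrushin's uniqueness condition therefore fails for every $\gamma>0$.

Earlier perturbation results do not reach this situation. Usuki (2021) treats a class of long range perturbations at sufficiently high or low temperature. At the critical point, Giuliani, Greenblatt & Mastropietro (2012) obtained the scaling limit of the energy correlations for weak perturbations of finite range. OpenAI (2026) proved conformal universality of spin and energy correlations for weak square-symmetric even perturbations of finite range. These two results give much finer information than ours, but finite range excludes the penalty. The direction of our shift agrees with the prediction of Nienhuis (1982) for loop models with loop weight below one.

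The guiding idea is the familiar one from renormalization theory that an even perturbation acts at large scales as a change of temperature. The main theorem is stated in section 3. In section 4 the idea is turned into an estimate of normalizing constants, uniform in the boundary condition and valid beyond the correlation length. Uniqueness and nonuniqueness are deduced in sections 5 and 6. The appendix contains the estimates that rely on the Pfaffian solution of the Ising model.

## 2 Definitions

An image is an element $\sigma\in\{-1,1\}^{\mathbf Z^2}$. Distances are measured in the maximum norm, $B_N(i)$ is the square of radius $N$ about $i$, and $B_N=B_N(0)$. The relations $\sim_1$ and $\sim_2$ join a pixel to its four and eight nearest neighbours. An edge is a pair $e=\{i,j\}$ with $i\sim_1j$, and $\eta_e=1(\sigma_i\ne\sigma_j)$.

Let $\mathcal K$ be the set of finite nonempty $\sim_2$-connected sets. For $K\in\mathcal K$, let $a(K)$ be its cardinality, $u(K)$ the number of edges leaving $K$, and $\bar K$ the union of $K$ and its $\sim_2$-neighbours. Put $\chi_K(\sigma)=1$ if $K$ is a component of $\sigma$, that is, if $\sigma$ has one colour on $K$ and the other on $\bar K\setminus K$. Otherwise $\chi_K(\sigma)=0$.

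Let $\psi$ be a translation invariant function on $\mathcal K$ with $|\psi(K)|\le1/a(K)$. For finite $D\subset\mathbf Z^2$ consider

$$p_D(\sigma_D\mid\sigma_{D^c})\propto\exp\Big(-\beta\sum_{e\cap D\ne\emptyset}\eta_e-\gamma\sum_{K:\,\bar K\cap D\ne\emptyset}\psi(K)\chi_K(\sigma)\Big).\tag{1}$$

The penalized Ising model is the case $\psi(K)=1/a(K)$. The Markov approximations of Waagepetersen (1997), where $\psi$ vanishes above a given area, are also included. A Gibbs measure is a distribution with the conditional probabilities (1). These are continuous in $\sigma$, so all limits of finite volume distributions are Gibbs measures.

A function $f$ is *even* if $f(-\sigma)=f(\sigma)$. It has *range* $\rho\ge1$ if it depends only on the pixels in $B_\rho$. Its translate by $i$ is written $f_i$, and $B_\rho(i)$ is called the support of $f_i$. The supremum norm is $\|f\|$. Let $\mathcal E$ be the sum of $\eta_e$ over the two edges from $0$ to $(1,0)$ and $(0,1)$.

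The Ising distribution in $D$ with boundary condition $\xi$, which is (1) with $\gamma=0$, is denoted $\mu^\xi_{D,\beta}$. The index $\beta$ is omitted when $\beta=\beta_c$. The critical infinite volume measure is $\mu$, and covariances refer to $\mu$. Put $m_\beta(N)=\mu^+_{B_N,\beta}(\sigma_0)$. The letters $c,C$ denote positive absolute constants which may change from line to line.

We use the FKG, Griffiths and GHS inequalities and the random-cluster representation (Friedli & Velenik, 2017; Grimmett, 2006), together with the following results.

**(F1)** $R\big(\mu(\mathcal E)-\mu^+_{B_R}(\mathcal E)\big)$ has a finite positive limit as $R\to\infty$ (Hongler & Smirnov, 2013).

**(F2)** The infinite volume expectation of $\sigma_0\sigma_i$ is at most $C|i|^{-1/4}$ at $\beta_c$, and at most $e^{-c(\beta_c-\beta)|i|}$ for $0\le\beta<\beta_c$ (McCoy & Wu, 1973). By the GHS inequality, $m_\beta(N)\le CNe^{-c(\beta_c-\beta)N}$ for $\beta<\beta_c$.

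**(F3)** There is an $\alpha\in(0,1]$ such that, for $N\ge2\rho$ and any boundary condition, the critical random-cluster model crosses $B_N\setminus B_\rho$ with probability at most $(\rho/N)^\alpha$ (Duminil-Copin, Hongler & Nolin, 2011). In particular $m_{\beta_c}(N)\le CN^{-\alpha}$.

**(F4)** In a ferromagnetic Ising model with arbitrary, possibly infinite, external fields, switch a set of spins from minus to plus. The resulting change in the mean of any other spin is at most the corresponding change in zero field (Ding, Song & Sun, 2023, Theorem 1.1).

**Lemma 1** *(a) For $N\ge2\rho$, the density of $\mu^\xi_{B_N}$ with respect to $\mu$ on $B_\rho$ lies between $\exp(\pm C(\rho/N)^\alpha)$. Hence $|\mathrm{Cov}(f,f_j)|\le C\|f\|^2\min(1,(\rho/|j|)^\alpha)$ if $f$ has range $\rho$.*

*(b) If $\xi=\xi'$ on $B_{2N}(i)\setminus D$ and $f$ has range $\rho\le N$, then*
$$|\mu^\xi_{D,\beta}(f_i)-\mu^{\xi'}_{D,\beta}(f_i)|\le C\rho^2\|f\|\,m_\beta(N).$$

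*Proof:* (a) Let $Z(\xi,\zeta)$ be the partition function of $B_N\setminus B_\rho$ with $\zeta$ on $B_\rho$. By FKG, $\log Z$ has increasing differences. Therefore
$$0\le\log\frac{Z(\xi,\zeta)Z(-,-)}{Z(-,\zeta)Z(\xi,-)}\le-2\log\frac{Z(+,-)}{Z(+,+)}.$$
The last ratio is the wired random-cluster probability that the annulus is not crossed. Now use (F3) and the fact that $\mu$ is a mixture of the measures $\mu^\xi_{B_N}$.

(b) Set the boundary condition outside $B_{2N}(i)$ to minus or to plus. Both measures lie stochastically between the two measures so obtained. In a monotone coupling of all four, (F4) shows that each pixel of $B_\rho(i)$ disagrees with probability at most $m_\beta(N)$. $\square$

**Lemma 2** *Let $Q$ be a square of side $N\ge\ell$. In any image, the sum of $1/a(K)$ over the components with $a(K)\ge\ell$ and $\bar K\cap Q\ne\emptyset$ is at most $C(N/\ell)^2$.*

*Proof:* Each such component has at least $\ell$ pixels within distance $\ell+1$ of $Q$. So there are at most $CN^2/\ell$ of them. $\square$

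## 3 Phase transition

### 3.1 The critical line

For an even function of finite range put

$$q(f)=\lim_{R\to\infty}\frac{\mu^+_{B_R}(f)-\mu(f)}{\mu(\mathcal E)-\mu^+_{B_R}(\mathcal E)}.\tag{2}$$

Thus $q$ is linear and $q(\mathcal E)=-1$. Limits of this kind were expressed as Pfaffians by Gheissari, Hongler & Park (2019). We need bounds that are polynomial in the range and uniform in the boundary condition. They are proved in the appendix.

**Lemma 3** *Let $f$ be even with range $\rho$ and $\|f\|\le1$.*

*(a) The limit (2) exists, and $|q(f)|\le C\rho^{7/4}$.*

*(b) If $q(f)=0$ and $R\ge20\rho^2$, then $|\mu^\xi_{B_R}(f)-\mu(f)|\le C\rho^6R^{-5/4}$ for all $\xi$.*

*(c) If $|j|\ge20\rho^2$, then $|\mathrm{Cov}(f,f_j)|\le C(\rho^{7/2}|j|^{-2}+\rho^8|j|^{-4})$.*

The slope of the critical line is

$$s=\sum_{K\in\mathcal K:\,0\in K}\frac{\psi(K)}{a(K)}\,q(\chi_K).\tag{3}$$

**Lemma 4** *If $0\in K$, then $q(\chi_K)\ge2^{2-a(\bar K)}(\sqrt2-1)^{u(K)}>0$. The series (3) converges absolutely, and $|s|\le C$.*

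*Proof:* Reversing the colour of $K$ maps the images with $\chi_K=1$ bijectively onto those which are constant on $\bar K$. It removes $u(K)$ disagreeing edges. Since $e^{-\beta_c}=\sqrt2-1$, the function $\chi_K$ has the same mean under $\mu$, and under $\mu^+_{B_R}$ for large $R$, as
$$(\sqrt2-1)^{u(K)}\,1(\sigma\text{ is constant on }\bar K)=(\sqrt2-1)^{u(K)}\,2^{1-a(\bar K)}\sum_{A\subseteq\bar K,\ |A|\text{ even}}\ \prod_{i\in A}\sigma_i .$$
By Griffiths' inequality, $q$ is nonnegative on every product. The two products belonging to the edges in $\mathcal E$ add up to $2-2\mathcal E$, and contribute $2$. This gives the lower bound.

For $\ell=1,2,4,\dots$ put
$$v^\ell=\sum_{K\ni0:\ \ell\le a(K)<2\ell}\frac{\psi(K)}{a(K)}\chi_K .$$
At most one term is nonzero, so $v^\ell$ is even, has range $2\ell$, and satisfies $\|v^\ell\|\le\ell^{-2}$. Lemma 3(a) gives $|q(v^\ell)|\le C\ell^{-1/4}$. The same holds with $|\psi|$ in place of $\psi$, which proves absolute convergence. $\square$

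**Theorem 1** *There are absolute constants $\epsilon>0$ and $\gamma_0>0$ such that the following holds for the model (1) whenever $0<\gamma\le\gamma_0$.*

*(i) If $0\le\beta\le\beta_c+s\gamma-\gamma^{1+\epsilon}$, there is exactly one Gibbs measure.*

*(ii) If $\beta\ge\beta_c+s\gamma+\gamma^{1+\epsilon}$, there are two distinct Gibbs measures which are interchanged by reversing the colours.*

**Corollary 1** *For $\psi(K)=1/a(K)$ the slope $s$ is positive. For all sufficiently small $\gamma>0$, the model (1) then has a unique Gibbs measure for $\beta_c<\beta\le\beta_c+s\gamma/2$, where the Ising model has a phase transition.*

### 3.2 Scales and decomposition of the penalty

From now on $|\beta-\beta_c-s\gamma|\ge\gamma^{1+\epsilon}$. The constant $\epsilon$ is fixed below, and $\gamma$ is then taken sufficiently small. There are two cases.

- In the *near case*, $|\beta-\beta_c|\le\gamma^{1/3}$, and we put $\beta'=\beta-s\gamma$.
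- In the *far case*, $|\beta-\beta_c|>\gamma^{1/3}$, and we put $\beta'=\beta$.

In both cases $\beta'-\beta_c$ has the sign of $\beta-\beta_c-s\gamma$. Let $\delta=\min(1,|\beta'-\beta_c|)$, and let $L$ be the least power of two with $L\ge\gamma^{-\epsilon}/\delta$. In the near case let $n$ be the least power of two with $n\ge\gamma^{3\epsilon}L$. In the far case let $n=1$. Then

$$\delta L\ge\gamma^{-\epsilon},\qquad\gamma L\le2\gamma^{-2\epsilon},\qquad\gamma(L/n)^2\le\gamma^{1/4}.\tag{4}$$

In the near case we also have

$$\delta\le2\gamma^{1/3},\qquad n\ge\gamma^{-1/4},\qquad(\gamma+\delta)n\le C\gamma^\epsilon,\qquad L/n\le\gamma^{-3\epsilon}.\tag{5}$$

The near case requires four smaller scales. Put $\kappa=\alpha/4$ and fix an integer $p\ge2+2/\alpha$. Let $r$ be the least power of two with $r\ge\gamma^{-8\epsilon/\kappa}$, and put
$$R=r^{28},\qquad R_1=R^p,\qquad R_2=R_1^p .$$
Choose $\epsilon\le1/100$ so small that $R_2\le\gamma^{-1/100}$ for small $\gamma$. Then

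$$Rr^2R_1^{-\alpha},\qquad R(R_1/R_2)^\alpha,\qquad\gamma^{1/3}R_2^4,\qquad r^{-\kappa}\quad\text{are all at most }\gamma^{8\epsilon}.\tag{6}$$

The penalty is the sum of all translates of the functions $\gamma v^\ell$. Let $s_r=\sum_{\ell\le r}q(v^\ell)$, so that $|s-s_r|\le Cr^{-1/4}$. In the near case, the difference between the exponent in (1) and the Ising exponent at $\beta'$ splits into three kinds of terms.

- The *short* terms are the translates of $V=-\gamma\big(s_r\mathcal E+\sum_{\ell\le r}v^\ell\big)$. This function is even, has range $2r$, and satisfies $\|V\|\le C\gamma$ and $q(V)=0$.
- The *medium* terms are the translates of $-\gamma(s-s_r)\mathcal E$ and of $-\gamma v^\ell$ for $r<\ell<n$.
- The *long* terms are the penalties of the components with $a(K)\ge n$.

In the far case there are only long terms. Let $H^s_D$ and $H^m_D$ be the sums of the short and the medium terms whose supports meet $D$, and put $H_D=H_D^s+H_D^m$. If the long terms are left out, (1) is proportional to $e^{H_D}\mu^\xi_{D,\beta'}$.

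The following consequence of (5) is used repeatedly in the near case. Take a critical Ising distribution on a subset of $B_\rho(i)$, change $\beta_c$ to $\beta'$, and add to the exponent at most $C\rho^2$ terms, each bounded by $C\gamma$. Then

$$\text{the distribution changes by at most }C\gamma^{1/3}\rho^2\text{ in total variation.}\tag{7}$$

## 4 Estimation of the normalizing constant

The *cells* are the squares $Lz+[0,L)^2$, $z\in\mathbf Z^2$. Let $\mathbb L$ be the grid of pixels having a coordinate divisible by $L$. An *open cell* is a cell with $\mathbb L$ removed. A set $D$ is *admissible with $k$ cells* if it lies in a union of $k$ cells and contains the corresponding open cells.

In this section we are in the near case, $D$ is admissible with $k$ cells, $\xi$ is arbitrary, and $M=k(L/n)^2$.

### 4.1 Fluctuations of sums

For $f$ of range $\rho\le n$ put
$$S_X(f)=\sum_{i\in X}\big(f_i-\mu(f)\big),\qquad\mathcal N(f)=\rho\|f-\mu(f)\|+\Big(\sum_{|j|\le n}|\mathrm{Cov}(f,f_j)|\Big)^{1/2}.$$
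For even $f$, use Lemma 1(a) when $|j|\le20\rho^{2+\kappa}$ and Lemma 3(c) for larger $|j|$. The sum of covariances is then at most $C\rho^{4-2\kappa}\|f\|^2\log n$. Hence

$$\mathcal N(f)\le C\rho^{2-\kappa}\|f\|\sqrt{\log n}.\tag{8}$$

In particular $\mathcal N(v^\ell)\le C\ell^{-\kappa}\sqrt{\log n}$, which is summable over dyadic $\ell$.

**Lemma 5** *Let $f$ have range $\rho\le n$, let $A\ge\mathcal N(f)$ be positive, and let $X$ be any set of pixels $i$ with $B_\rho(i)\cap D\ne\emptyset$. Then*
$$\log\mu^\xi_{D,\beta'}\Big(\exp\frac{\pm S_X(f)}{An\log n}\Big)\le CM .$$

*Proof:* Condition on all pixels outside the $M$ open squares of the grid of mesh $n$ which lie in $D$. At most $C\rho nM$ of the terms have supports that are not contained in one of these squares. They contribute at most $CAnM$ to $|S_X(f)|$. The squares are conditionally independent. So it suffices to bound the exponential moment by a constant for one square $Q$, with all supports inside $Q$.

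We first show that, at the critical point and for all real $t$,

$$\mu^\xi_Q\Big(\exp\frac{tS_X(f)}{An\log n}\Big)\le e^{C(|t|+t^2)}.\tag{9}$$

Consider the dyadic squares $P$ of side $\ell\ge\rho$. Let $P^*$ be the concentric square of side $9\ell$, and call $P$ *interior* if $P^*\subseteq Q$. For interior $P$ put $S_P=S_{X\cap P}(f)$, and let $Y_P$ be its conditional mean given the pixels outside $P^*$. Lemma 1(a) gives
$$|Y_P|\le C\mu(|S_P|)\le C\mu(S_P^2)^{1/2}\le CA\ell .$$

Put $\Delta_P=S_P-Y_P$ if $P$ has the smallest side. Otherwise put $\Delta_P=\sum_{P'}Y_{P'}-Y_P$, where $P'$ runs through the four quarters of $P$. Then $|\Delta_P|\le CA\ell$. Moreover $\Delta_P$ depends only on $P^*$ and its neighbours, and has mean zero given the pixels outside $P^*$.

By telescoping, $S_X(f)$ is the sum of three parts:

1. the $\Delta_P$ for all interior $P$;
2. the $Y_P$ for all maximal interior $P$;
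3. at most $C\rho n$ terms near the boundary of $Q$.

There are at most $Cn/\ell$ maximal interior squares of side $\ell$. So the last two parts are bounded by $CAn\log n$.

The squares of a given side $\ell$ can be divided into 100 classes within which the sets $P^*$ are disjoint and nonadjacent. Within a class the $\Delta_P$ are conditionally independent and centred. By Hoeffding's lemma their sum has moment generating function at most $\exp(C\lambda^2A^2n^2)$ at $\lambda$. Hölder's inequality over the $C\log n$ classes proves (9).

Finally, $\mu^\xi_{Q,\beta'}$ is proportional to $e^U\mu^\xi_Q$, where $U=(\beta_c-\beta')S_{X'}(\mathcal E)+O(\delta n)$ and $X'=\{i:B_1(i)\subseteq Q\}$. By (5), $\delta n(\log n)^{3/2}\le1$. So (8) and (9) give $\mu_Q^\xi(e^{\pm2U})\le C$. The density of $\mu^\xi_{Q,\beta'}$ with respect to $\mu^\xi_Q$ thus has a bounded second moment, and the Cauchy–Schwarz inequality completes the proof. $\square$

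For $0\le t,u\le1$, let $\nu_{t,u}$ be the distribution proportional to $\exp(tH_D^s+uH_D^m)\mu^\xi_{D,\beta'}$.

**Lemma 6** *For $f$ and $X$ as in Lemma 5,*
$$|\nu_{t,u}(S_X(f))|\le C\gamma^{-1-5\epsilon}\mathcal N(f)\,k\log n .$$

*Proof:* Write $\nu=\nu_{t,u}$ and $\mu'=\mu^\xi_{D,\beta'}$. Split $V$ into its constituents and discard the terms whose own supports miss $D$, since these are constant. Then $\nu\propto e^U\mu'$, where $U$ is a sum of variables $S_{X_g}(g)$ and each $g$ is a multiple of $\mathcal E$ or of some $v^\ell$. By (8) and (5),
$$n\log n\sum_g\mathcal N(g)\le C\gamma n(\log n)^{3/2}\le1/2 .$$
Lemma 5 and Hölder's inequality give $\log\mu'(e^{\pm2U})\le CM$.

Let $h=\nu(U)-\log\mu'(e^U)$ be the relative entropy of $\nu$ with respect to $\mu'$. Recall that $\nu(Y)\le h+\log\mu'(e^Y)$ for every $Y$. Taking $Y=2U$ gives $\nu(U)\le h/2+CM$. Also $-\log\mu'(e^U)\le\log\mu'(e^{-U})\le CM$. Hence $h\le CM$.

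Now take $Y=\pm S_X(f)/(\mathcal N(f)n\log n)$ and apply Lemma 5. This bounds $|\nu(S_X(f))|$ by $C\mathcal N(f)Mn\log n$, and $Mn\le C\gamma^{-1-5\epsilon}k$ by (5). $\square$

### 4.2 Dependence on the boundary condition

Let
$$\Gamma(D)=\{i:\ B_{2r}(i)\cap D\ne\emptyset,\ B_R(i)\not\subseteq D\}.$$
These pixels lie within distance $R$ of $\mathbb L$, so there are at most $CRLk$ of them. Let $F^D_i(\xi)$ be the average of $\mu^\zeta_{D\cap B_{R_1}(i)}(V_i)$ over all images $\zeta$ which agree with $\xi$ outside $D$. This function is even and bounded by $C\gamma$. It is determined by the set $D\cap B_{R_1+1}(i)$ and by the values of $\xi$ on $B_{R_1+1}(i)\setminus D$.

**Proposition 1** *There is a number $c_D$, not depending on $\xi$, such that*
$$\Big|\log\mu^\xi_{D,\beta'}(e^{H_D})-c_D-\sum_{i\in\Gamma(D)}F_i^D(\xi)\Big|\le\gamma^\epsilon k .$$

In the far case $H_D=0$, and we use the same formula with $\Gamma(D)=\emptyset$.

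*Proof:* We have
$$\log\mu^\xi_{D,\beta'}(e^{H_D})=\int_0^1\nu_{t,0}(H_D^s)\,dt+\int_0^1\nu_{1,u}(H_D^m)\,du .$$
By Lemma 6, consider any family of functions whose values of $\mathcal N$ add up to at most $C\gamma^{1+8\epsilon}\sqrt{\log n}$. Sums of their translates may be replaced by their $\mu$-means, at a total cost $O(\gamma^{2\epsilon}k)$. Call such a family *negligible*.

*Medium terms.* These form a negligible family, by (8) and (6).

*Short terms with $B_R(i)\subseteq D$.* Under $\nu_{t,0}$, the conditional mean of $V_i$ given the pixels outside $B_R(i)$ is the translate $W_i^t$ of an even function $W^t$ of range $2R$. This function does not depend on $i$, $D$ or $\xi$. Put $W(\sigma)=\mu^\sigma_{B_R}(V)$. By (7), $\|W^t-W\|\le C\gamma^{4/3}R^2$, so $W^t-W$ is negligible by (8) and (6).

Since $q(V)=0$, Lemma 3(b) gives $\|W-\mu(V)\|\le C\gamma r^6R^{-5/4}$. For $|j|\ge10R$, condition on the pixels outside the squares of radius $\lfloor|j|/3\rfloor$ about $0$ and $j$. The same lemma then gives $|\mathrm{Cov}(W,W_j)|\le C\gamma^2r^{12}|j|^{-5/2}$. Therefore
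$$\mathcal N(W)\le C\gamma r^6R^{-1/4}=C\gamma/r,$$
and $W$ is negligible too. As $\nu_{t,0}(V_i)=\nu_{t,0}(W_i^t)$, these terms contribute a number independent of $\xi$, up to $O(\gamma^{2\epsilon}k)$.

*Short terms with $i\in\Gamma(D)$.* Condition on the pixels outside $D\cap B_{R_1}(i)$. By (7), Lemma 1(b) and (F3),
$$|\nu_{t,0}(V_i)-F_i^D(\xi)|\le C\gamma\big(\gamma^{1/3}R_1^2+r^2R_1^{-\alpha}\big).$$
By (4) and (6), the sum of these errors is $O(\gamma^{6\epsilon}k)$. $\square$

## 5 Uniqueness below the critical line

Here we prove Theorem 1(i), so $\beta'<\beta_c$. Let $\pi^\ell$ denote the conditional probabilities (1) with the penalty restricted to components of area less than $\ell$. An *$N$-cell* is a square $Nz+[0,N)^2$. Adjacency and distance between $N$-cells refer to the maximum norm of their indices $z$. If $\ell\le N$, then $\pi^\ell$ in a union of $N$-cells depends on the boundary condition only through the adjacent cells.

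Fix $J=1000$. We say that $\pi^\ell$ *mixes at scale* $N\ge\ell$ if the following holds. Let $D$ be any union of $N$-cells contained in a block of $J\times J$ cells, and let two boundary conditions differ in only one $N$-cell $z_0$. Then the two distributions, restricted to the cells of $D$ not adjacent to $z_0$, are within $J^{-2}$ in total variation.

**Lemma 7** *$\pi^n$ mixes at scale $L$.*

*Proof:* Let $\xi,\xi'$ be the two boundary conditions, and let $D_0$ be the union of the cells of $D$ adjacent to $z_0$. No term of the exponent involves both $z_0$ and $D\setminus D_0$. So the ratio of the two probabilities of a configuration $\zeta$ on $D\setminus D_0$ is proportional to $Z(\xi,\zeta)/Z(\xi',\zeta)$. Here $Z$ is the Ising partition function of $D_0$ at $\beta'$, multiplied by the Ising mean of $e^{H_{D_0}}$. It suffices to show that the logarithm of this ratio varies with $\zeta$ by $o(1)$ as $\gamma\to0$.

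For the second factor this follows from Proposition 1, because no $F_i^{D_0}$ depends on both $z_0$ and $D\setminus D_0$.

For the first factor, change $\xi$ into $\xi'$ one pixel at a time. At most $4L$ of these changes matter. Each multiplies the partition function by the mean of a function of the neighbouring pixels, and this function lies between $c$ and $C$. By Lemma 1(b), its mean varies with $\zeta$ by at most $Cm_{\beta'}(L/2)$. By (F2) and (4), the total variation in the logarithm is at most $CL^2e^{-c\gamma^{-\epsilon}}=o(1)$. $\square$

The next lemma is a version of the coupling argument of Dobrushin & Shlosman (1985). A proof is included because the constants must not depend on $N$.

**Lemma 8** *Suppose that $\pi^\ell$ mixes at scale $N$. Let $D$ be any finite union of $N$-cells, and let two boundary conditions differ in one cell $z_0$. On the cells at distance at least $d$ from $z_0$, the two distributions are within $30e^{-d/J}$ in total variation.*

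*Proof:* Put $w_y=\exp(\mathrm{dist}(y,z_0)/J)$. Choose a coupling which minimizes $\Sigma=\sum_{y\subseteq D}w_yp_y$, where $p_y$ is the probability of a disagreement in the cell $y$.

Let $Q$ be a $J\times J$ block and $\partial Q$ the ring of $4J+4$ cells around it. Resample $Q\cap D$ in both images. Couple the two conditional distributions by changing the differing boundary cells one at a time and composing the couplings given by the mixing property. A change at $z$ creates an expected weighted disagreement of at most $(8+J^2J^{-2})\,e\,w_z\le25w_z$. By minimality,
$$\sum_{y\subseteq Q\cap D}w_yp_y\le25\sum_{z\subseteq\partial Q\cap D}w_zp_z+25\cdot1(z_0\subseteq Q\cup\partial Q).$$
Summing over all $Q$ gives $J^2\Sigma\le25(4J+4)\Sigma+25(J+2)^2$. Hence $\Sigma\le30$, and the claim follows. $\square$

*Proof of Theorem 1(i):* Fix an integer $\lambda\ge2$ with $30\lambda^2e^{-\lambda/J}\le J^{-2}/2$. Suppose that $\pi^\ell$ mixes at scale $N$, where $N/\ell=L/n$. A change in one $\lambda N$-cell consists of $\lambda^2$ changes in $N$-cells. So by Lemma 8, $\pi^\ell$ mixes at scale $\lambda N$, even with $J^{-2}/2$ in place of $J^{-2}$.

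Now add the penalties of the components with $\ell\le a(K)<\lambda\ell$. By Lemma 2 and (4), this changes the exponent in a $J\times J$ block of $\lambda N$-cells by at most $C\gamma(L/n)^2\le C\gamma^{1/4}$. For small $\gamma$ it follows that $\pi^{\lambda\ell}$ mixes at scale $\lambda N$. The required smallness does not depend on $N$. By Lemma 7 and induction, $\pi^{\lambda^jn}$ mixes at scale $\lambda^jL$ for all $j\ge0$.

Fix $d$ with $30(8d+4)e^{-d/J}\le1/4$. Let $N=\lambda^jL$ and $D=[-dN,dN)^2$. By Lemma 8, the distributions on $[-N,N)^2$ given by $\pi^{\lambda^jn}$ in $D$ under any two boundary conditions are within $1/4$. By Lemma 2, restoring the rest of the penalty changes each of them by $O(\gamma^{1/4})$.

Thus any two Gibbs measures are within $1/2$ in total variation on $[-N,N)^2$. Letting $j\to\infty$, the same holds on the whole lattice. Distinct extremal Gibbs measures are mutually singular, and every Gibbs measure is a mixture of extremal ones (Georgii, 1988, Chapter 7). So there is only one Gibbs measure. $\square$

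## 6 Nonuniqueness above the critical line

Now $\beta'>\beta_c$. Let $\Lambda=(-NL,NL)^2$ with $N$ large, and let $P^+_\Lambda$ be the distribution (1) with plus boundary condition. All images in this section equal plus outside $\Lambda$. We have $P_\Lambda^+\propto e^H\mu^+_{\Lambda,\beta'}$, where $H$ is the sum of $H_\Lambda$ and the long terms.

The perturbation $H$ is too large for a direct Peierls argument, so it is first averaged. Let $\Pi$ be the Markov kernel which resamples $\Lambda\setminus\mathbb L$ from the Ising distribution at $\beta'$. Let $\Pi'$ do the same with the shifted grid $\mathbb L'=\mathbb L+(L/2,L/2)$. Both kernels are reversible for $\mu^+_{\Lambda,\beta'}$. Hence

$$\tilde P=P_\Lambda^+\Pi\Pi'\ \propto\ e^G\mu^+_{\Lambda,\beta'},\qquad G=\log\Pi'\Pi e^H .$$

### 6.1 The averaged perturbation

Given two images $\sigma,\sigma'$, let $\tau=\sigma\sigma'$ be their pixelwise product. A pixel of $\Lambda$ is *marked* if $\tau$ changes sign along an edge at that pixel. Let $d=d(\sigma,\sigma')$ be the number of cells containing a marked pixel. Thus $d$ counts the places where the contours of the two images differ. Call a function $G_0$ *flat* if
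$$|G_0(\sigma)-G_0(\sigma')|\le C\gamma^\epsilon d(\sigma,\sigma')\quad\text{for all }\sigma,\sigma',$$
with $C$ independent of $N$.

**Lemma 9** *$G$ is flat.*

*Proof:* If $\bar K$ contains no marked pixel, then $\tau$ is constant on $\bar K$, and $\chi_K(\sigma)=\chi_K(\sigma')$. So the sum of the long terms is flat, by Lemma 2 and (4).

*A reduction.* Let $\tilde\Pi$ be $\Pi$ or $\Pi'$, and call the connected pieces of the set it resamples *rooms*. Let $G_0$ be flat, and let $U$ be a sum of even terms supported by squares of side at least three. Given $\sigma,\sigma'$, let $D$ be the union of the $k\le Cd$ rooms within distance $2L$ of a marked pixel.

On any other room together with its neighbours, $\tau$ is constant. The resamplings of these rooms can therefore be coupled so that the resulting images are $\zeta$ and $\tau\zeta$. Any two completions of $\zeta$ and $\tau\zeta$ inside $D$ give values of $G_0$ which differ by $O(\gamma^\epsilon d)$. A term of $U$ whose support misses $D$ has no marked pixel in its support, and so takes the same value at $\zeta$ and $\tau\zeta$.

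Let $U_D$ be the sum of the remaining terms. It follows that $\log\tilde\Pi e^{U+G_0}(\sigma)-\log\tilde\Pi e^{U+G_0}(\sigma')$ lies, up to $O(\gamma^\epsilon d)$, between the extreme values of

$$\log\mu^\zeta_{D,\beta'}(e^{U_D})-\log\mu^{\tau\zeta}_{D,\beta'}(e^{U_D}).\tag{10}$$

Here $\zeta$ ranges over the images which agree with $\sigma$ outside the rooms. In the far case $U=0$, and two applications of this prove the lemma. We continue in the near case.

*First averaging.* Take $\tilde\Pi=\Pi$ and $U=H_\Lambda$. Then $D$ is admissible and $U_D=H_D$. By Proposition 1, (10) equals
$$\sum_{i\in\Gamma(D)}\big(F_i^D(\zeta)-F_i^D(\tau\zeta)\big)+O(\gamma^\epsilon d).$$
Put $D_1=\Lambda\setminus\mathbb L$ and $F=\sum_{i\in\Gamma(D_1)}F_i^{D_1}$. If $B_{R_1+1}(i)$ contains no marked pixel, the $i$th difference vanishes by evenness, both for $D$ and for $D_1$. Otherwise $D$ and $D_1$ coincide in that square. So the displayed sum equals $F(\sigma)-F(\sigma')$. This shows that $\log\Pi e^H-F$ is flat.

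*Second averaging.* Take $\tilde\Pi=\Pi'$ and $U=F$, and write $F_i=F_i^{D_1}$. We have
$$\log\mu^\zeta_{D,\beta'}(e^{U_D})=\int_0^1\nu_t(U_D)\,dt,\qquad\nu_t\propto e^{tU_D}\mu^\zeta_{D,\beta'} .$$
The sum $U_D$ has at most $CRLk$ terms. Those with $i$ within distance $2R_2$ of $(L/2)\mathbf Z^2$ contribute $O(\gamma R_2^2k)$.

For any other $i$, the square $B_{R_2}(i)$ avoids $\mathbb L'$ and meets exactly one line of $\mathbb L$. If this line borders $\Lambda$, then $F_i$ depends only on pixels outside $\Lambda$ and is constant. If not, then $B_{R_2}(i)\subseteq D$, and (7) and Lemma 1(a) give
$$|\nu_t(F_i)-\mu(F_i)|\le C\gamma\big(\gamma^{1/3}R_2^2+(R_1/R_2)^\alpha\big).$$
By (4) and (6), $\log\mu^\zeta_{D,\beta'}(e^{U_D})$ is therefore independent of $\zeta$ up to $O(\gamma^\epsilon k)$. So (10) is $O(\gamma^\epsilon d)$, and $G$ is flat. $\square$

### 6.2 A Peierls argument

Identify an image with its set $\eta$ of disagreeing edges. This is an even subgraph of the dual graph, whose vertices are the faces touching $\Lambda$. Under $\mu^+_{\Lambda,\beta'}$ it has weight $x^{|\eta|}$, where $x=e^{-\beta'}$.

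Add every other dual edge independently with probability $x$, and call the result $\omega$. The pair $(\eta,\omega)$ has weight proportional to
$$\big(x/(1-x)\big)^{|\omega|}\,1(\eta\subseteq\omega,\ \eta\text{ even}).$$
Summing over $\eta$ shows that $\omega$ is the free random-cluster model of the Ising model at the dual value $\beta^*$, given by $\tanh(\beta^*/2)=x$ (Grimmett & Janson, 2009). Note that $\beta_c-\beta^*\ge c\delta$. We extend $\tilde P$ to pairs by multiplying the above weight by $e^{G(\eta)}$.

Assign each face to the cell of its lower left corner. A cell is *bad* if it contains a face whose $\omega$-cluster has diameter at least $L$. For a connected set $Y$ of $k$ cells, let $\mathcal A_Y$ be the event that $Y$ is a maximal connected set of bad cells. We claim that

$$\tilde P(\mathcal A_Y)\le e^{C\gamma^\epsilon k}\big(L^2m_{\beta^*}(\lfloor L/4\rfloor)\big)^{k/9}.\tag{11}$$

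To see this, reveal all $\omega$-clusters which contain a face outside $Y$, together with $(\eta,\omega)$ on the edges touching them. The remaining faces lie in $Y$. On the graph they induce, the pair has the free distribution described above, tilted by $e^G$. By Lemma 9, $G$ varies there by at most $C\gamma^\epsilon k$.

On $\mathcal A_Y$, a cluster of diameter at least $L$ which meets $Y$ visits only bad cells. It therefore stays in $Y$ and has not been revealed. Choose at least $k/9$ cells of $Y$ at mutual distance at least three. Each must contain a face joined to distance $L/2$ in the remaining graph. Without the tilt, comparison with wired boundary conditions bounds the probability of this for each chosen cell, given the others, by $L^2m_{\beta^*}(\lfloor L/4\rfloor)$. This bound is at most $CL^3e^{-c\gamma^{-\epsilon}}=o(1)$, by (F2) and (4). So (11) follows.

*Proof of Theorem 1(ii):* Let $A^\pm$ be the event that two opposite sides of $B_L$ are joined within $B_L$ by a $\sim_2$-path of colour $\pm$. At least one of $A^+$ and $A^-$ occurs in every image.

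On $A^-$ the path lies in a finite component. The outer contour of this component is a connected subgraph of $\omega$, has diameter at least $L$, and surrounds a pixel of $B_L$. Hence $\mathcal A_Y$ occurs for some $Y$ lying within $C|Y|$ cells of the origin. There are at most $C^k$ such sets of size $k$. By (11), $\tilde P(A^-)\le1/4$ for small $\gamma$, uniformly in $N$.

The function $\varphi=\Pi\Pi'1_{A^-}$ depends on finitely many pixels, and does not depend on $N$ when $N$ is large. We have shown that $P_\Lambda^+(\varphi)\le1/4$. By symmetry, $\varphi(\sigma)+\varphi(-\sigma)=\Pi\Pi'(1_{A^-}+1_{A^+})(\sigma)\ge1$.

Let $P^+$ be a limit point of $P_\Lambda^+$ as $N\to\infty$, and let $P^-$ be its colour reversal. Both are Gibbs measures, and $P^+(\varphi)\le1/4<3/4\le P^-(\varphi)$. $\square$

## 7 Discussion

The proof of Lemma 4 explains the direction of the shift. A small component can be inserted wherever the image is constant on a patch, and such patches are more frequent in an ordered image. Small components therefore give ordered images extra weight. The penalty takes part of this weight away, and a larger $\beta$ is needed to compensate.

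Theorem 1 leaves several matters open. It concerns small $\gamma$, and does not decide the conjecture at the fitted values $(0.966,17)$. It shows that the transition takes place in an interval of length $2\gamma^{1+\epsilon}$, but not that it takes place at a single point. It gives no rate for the decay of correlations. Finally, Lemma 3 uses the exact solution of the nearest neighbour model, so the version with second order boundary length is not covered.

## A Appendix

This appendix contains the proof of Lemma 3. Here $x=\sqrt2-1$.

**The Pfaffian representation.** Consider the critical Ising model in a large square with plus boundary condition. Attach a Grassmann variable $\phi_h$ to each of the four half-edges $h$ at each face $z$. For a dual edge $e$ with halves $h,h'$ put $n_e=x\phi_h\phi_{h'}$.

We use the classical solution in the following form (Samuel, 1980). With suitable translation invariant orderings, there is a quadratic form $\mathcal Q_z$ in the four variables at $z$, whose six coefficients and Pfaffian all equal $\pm1$, with these two properties.

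1. Up to a global sign, the Berezin integral of $\prod_{e\in\eta}n_e\cdot\exp(\sum_z\mathcal Q_z)$ is $x^{|\eta|}$ if $\eta$ is even, and zero otherwise.
2. Write $\sum_en_e+\sum_z\mathcal Q_z=\frac12\phi^{T}A\phi$. On the infinite lattice, $A$ is a real antisymmetric convolution operator. Its $4\times4$ symbol $\hat A(\theta)$ has determinant $(1+x^2)^2-2x(1-x^2)(\cos\theta_1+\cos\theta_2)$.

For our value of $x$ this determinant is a multiple of $2-\cos\theta_1-\cos\theta_2$. Let $\langle\cdot\rangle$ be the normalized Berezin integral with weight $\exp(\frac12\phi^TA\phi)$.

Let $f$ be a function of the variables $\eta_e$, $e\in E$. Let $\hat f$ be obtained by substituting $n_e$ for $\eta_e$ in its multilinear expansion. Then

$$\hat f\,\exp\Big(\sum_en_e\Big)=\sum_\eta f(\eta)\prod_{e\in\eta}n_e,\tag{12}$$

where $\eta$ runs through all sets of dual edges. In particular $\langle\hat f\rangle$ is the Ising mean of $f$.

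For a set $S$ of half-edges of $E$, put $f_S=\langle\partial_S\hat f\rangle$, where $\partial_S$ is the Grassmann derivative with respect to the variables in $S$, taken in a fixed order. Let $\mathcal G(h,h')=\langle\phi_h\phi_{h'}\rangle$. If $f$ and $g$ depend on disjoint sets of edges, Wick's formula gives

$$\mathrm{Cov}(f,g)=\sum_{m\ge1}\pm\sum_{|S|=|T|=2m}f_S\,g_T\det\big(\mathcal G(h,h')\big)_{h\in S,\,h'\in T},\tag{13}$$

where the sign depends only on $m$.

**Bounds on the coefficients.** The derivative $\partial_S\hat f$ equals $\phi_{S'}\hat f^*$ times a factor of modulus at most one. Here $S'$ consists of the other halves of the edges having exactly one half in $S$, and $\phi_{S'}$ is the product of their variables. The function $f^*$ is an iterated difference of $f$, so $\|f^*\|\le2^{|S|}\|f\|$.

Apply (12) to $f^*$ and integrate face by face. A set $\eta$ contributes only if its vertices of odd degree are the faces carrying an odd number of elements of $S'$. It then contributes at most $\|f^*\|x^{|\eta|}$ in modulus.

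By the high temperature expansion, the normalized sum of $x^{|\eta|}$ over these sets is a spin correlation of the Ising model on the dual graph with free boundary condition. This model is critical, since $\tanh(\beta_c/2)=x$. So Griffiths' inequality and (F2) give

$$|f_S|\le2^{|S|}\|f\|,\qquad|f_{\{h,h'\}}|\le C\|f\|(1+|h-h'|)^{-1/4}.\tag{14}$$

The same argument gives $|\mathcal G(h,h')|\le C(1+|h-h'|)^{-1/4}$. Let the square increase to $\mathbf Z^2$ along a subsequence on which $\mathcal G$ converges. Then (13) and (14) hold for $\mu$. The limit $\mathcal G$ is, up to sign, an inverse of $A$, and it vanishes at infinity.

**The kernel.** The matrix $\hat A(0)$ is real, antisymmetric, singular and nonzero. So it has rank two, and its adjugate vanishes. The entries of $\hat A(\theta)^{-1}$ are therefore trigonometric polynomials vanishing at $0$, divided by $2-\cos\theta_1-\cos\theta_2$.

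Their inverse Fourier transforms are finite combinations of translates of the potential kernel of simple random walk, with coefficients adding up to zero. By the asymptotics of that kernel (Lawler & Limic, 2010, Theorem 4.4.4), they are $O(|z|^{-1})$ and their first differences are $O(|z|^{-2})$.

This inverse agrees with $\mathcal G$ up to sign. Indeed, each column of the difference is annihilated by $A$. Applying the adjugate shows that its four components are harmonic, and they vanish at infinity.

Let $u_1,u_2$ be a basis of the null space of $\hat A(0)$, regarded as functions of the direction of a half-edge. Let $h'$ be at a distance of order $R$ from the origin. The equation $A\mathcal G=\pm I$ and the bound on differences show that the four values $\mathcal G(\cdot,h')$ at a fixed face next to the origin form a vector within $O(R^{-2})$ of this null space. Consequently, for $|h|\le\rho+1\le|h'|/2$,

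$$\mathcal G(h,h')=u_1(h)y_1(h')+u_2(h)y_2(h')+O(\rho R^{-2}),\qquad y_1,y_2=O(R^{-1}).\tag{15}$$

The functions $y_1,y_2$ do not depend on $h$ or $\rho$.

*Proof of Lemma 3:* By the Markov property we may replace $f$ by its conditional mean given the ring $B_\rho\setminus B_{\rho-1}$. This is an even function of the ring, and hence a function of the $8\rho$ variables $\eta_e$ along it. By (14),

$$\sum_{|S|=2}|f_S|\le C\rho^{7/4},\qquad\sum_{|S|=2m}|f_S|\le\frac{(C\rho)^{2m}}{(2m)!}.\tag{16}$$

For (c), take $g=f_j$ in (13). The determinants of order $2m$ are at most $(2m)!\,(C/|j|)^{2m}$. So the term $m=1$ is at most $C\rho^{7/2}|j|^{-2}$. The others add up to at most
$$\sum_{m\ge2}\frac{(C\rho^2/|j|)^{2m}}{(2m)!}\le C\rho^8|j|^{-4}.$$

For (a) and (b), let $g$ be the even part of the density of $\mu^\xi_{B_R}$ with respect to $\mu$ on $B_{\lfloor R/2\rfloor}$. It depends only on the outer ring of this square, and $\|g\|\le C$ by Lemma 1(a). So (16) holds for $g$ with $R$ in place of $\rho$. Also $\mu^\xi_{B_R}(f)-\mu(f)=\mathrm{Cov}(f,g)$.

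Insert (15) into (13). In the multilinear expansion of a determinant of order $2m$, at most two rows can come from the part of rank two. The determinant is therefore at most
$$(2m)!\,(C/R)^{2m}(\rho/R)^{2m-2}.$$
For $R\ge20\rho^2$, the terms with $m\ge2$ then add up to $O(\rho^6R^{-2})$.

For $m=1$ the determinant is $\det u(S)\det y(T)+O(\rho R^{-3})$, where $u(S)=(u_l(h))_{h\in S,\,l=1,2}$ and $y(T)$ is defined similarly. By (16), the error contributes $O(\rho^{7/4}R^{7/4}\rho R^{-3})$. Altogether

$$\mu^\xi_{B_R}(f)-\mu(f)=q_0(f)\,\vartheta(R,\xi)+O(\rho^6R^{-5/4}),\qquad q_0(f)=\sum_{|S|=2}f_S\det u(S).\tag{17}$$

Here $\vartheta$ does not depend on $f$, and $|q_0(f)|\le C\rho^{7/4}$.

Apply (17) with $f=\mathcal E$ and $\xi=+$. By (F1), $q_0(\mathcal E)\ne0$ and $|\vartheta(R,+)|$ is of exact order $R^{-1}$. Hence the limit (2) exists and equals $-q_0(f)/q_0(\mathcal E)$, which proves (a). If $q(f)=0$, then $q_0(f)=0$, and (17) gives (b). $\square$
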